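# Quasipolyhedral Sets That Are Not Determined by Their Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By a theorem of Blind and Mani, the graph of a simple polytope determines its face lattice. We decide whether this extends to the full-dimensional solution sets of p-systems in $\mathbb R^n$ that are simple and have bounded facets. It does for $n\le 3$. For each $n\ge4$, a continuum of combinatorially inequivalent sets of this kind share one graph. The proof also shows that for $n\ge4$ the finite theorem is not local: no neighborhood of fixed radius in the graph of a simple $n$-polytope suffices to decide whether a hexagon is a 2-face.

## 1. INTRODUCTION

This paper concerns the solution sets $F(\sigma)$ of linear semiinfinite systems $\sigma=\{a_t\cdot x\ge b_t,\ t\in T\}$ in $\mathbb R^n$. Marchi, Puente, and Vera de Serio [12] singled out the p-systems, which share two properties of finite systems: their extreme points obey Weyl's characterization, and they contain equivalent minimal subsystems. The motivation was the simplex method, which was later developed for quasipolyhedral sets by Anderson, Goberna, and López [1, 2].

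The simplex method sees a solution set through its graph of extreme points and edges. For a simple polytope, nothing combinatorial is lost in this way. Blind and Mani [3] proved that the abstract graph determines the face lattice, and hence which constraints of a minimal system are active at each extreme point. Kalai [9] gave a short proof, and Friedman [6] a polynomial algorithm.

We ask whether this theorem also passes to p-systems. We assume that $F(\sigma)$ is full-dimensional and simple, and that its facets are bounded. Without the last assumption there are already finite counterexamples. Under these assumptions every bounded portion of the boundary is a portion of the boundary of a simple polytope.

The answer is affirmative for $n\le3$, by a classical planar argument (compare [13, 14]). Our main result is that it is negative for every $n\ge4$. In these dimensions, any isomorphism between induced subgraphs of two simple $n$-polytopes, each with nonempty connected complement, extends to an isomorphism between the whole graphs of two such solution sets. Moreover, one graph carries a continuum of different face lattices. As consequences we obtain inequivalent simple convex tilings of $\mathbb R^{n-1}$ with the same graph, and the nonlocality of the Blind–Mani theorem for polytopes.

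The closest earlier work concerns a conjecture of Perles, according to which the facets of a simple $n$-polytope correspond to its connected, induced, $(n-1)$-regular, nonseparating subgraphs. Haase and Ziegler [7] refuted it, and Doolittle [5] found a planar 3-connected counterexample for $n=4$. Those constructions imitate one facet, whereas we must imitate all facets of each of two sets inside the other. Ceballos and Doolittle [4] discuss triangulated surfaces that are not determined by their dual graphs, and [8] treats reconstruction for unbounded polyhedra with finitely many facets.

Section 2 fixes the terminology and settles the low dimensions. Section 3 shows how to join prescribed edges of a simple polytope by a polytopal subgraph. Section 4 uses this in a back-and-forth construction of the required p-systems.

## 2. PRELIMINARIES AND NOTATION

A consistent system $\sigma$ is a *p-system* if each cluster point $(a;b)$ of the set of normalized vectors of its nontrivial inequalities satisfies $a\cdot x>b$ on $F(\sigma)$. A convex set is *quasipolyhedral* (boundedly polyhedral in [10]) if its nonempty intersections with polytopes are polytopes. A p-system with bounded solution set has an equivalent finite subsystem [12, Theorem 3.5]. It follows that the solution set of any p-system is quasipolyhedral.

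For $n\ge2$, let $\mathcal S_n$ be the class of $n$-dimensional solution sets $F\ne\mathbb R^n$ of p-systems such that all facets are bounded and each vertex (extreme point) lies on exactly $n$ facets. The graph of such a set is $n$-regular. It is connected, since $\operatorname{bd}F$ is a connected, locally finite union of polytopes. Two sets are *combinatorially equivalent* if their face lattices are isomorphic. For polytopes we follow [15].

LEMMA 2.1. *Let $F\ne\mathbb R^n$ be an $n$-dimensional quasipolyhedral set with bounded facets. Then its facet inequalities form a minimal p-system with solution set $F$.*

*Proof.* Since $F$ is locally a polyhedron, every boundary point lies on a facet. Thus the facet inequalities define $F$, and none is redundant.

Let distinct normalized facet inequalities $(a_i;b_i)$ converge to $(a;b)$, and suppose that $a\cdot x=b$ for some $x\in F$. Then $a\neq0$. Choose $x_i$ in the $i$th facet. Only finitely many facets meet a bounded set, so $\|x_i\|\to\infty$. We may assume that $(x_i-x)/\|x_i-x\|$ converges to a recession direction $u$ of $F$. From $a_i\cdot(x_i-x)\to0$ we get $a\cdot u=0$. Hence $x+u\in\operatorname{bd}F$, and a facet through this point contains the ray $x+\mathbb R_+u$, a contradiction. ∎

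EXAMPLE 2.2. Take the epigraph of the maximum of six affine functions on $\mathbb R^2$ whose gradients are the vertices of a convex hexagon. The constants can be chosen to make it dual to any triangulation of the hexagon. The fan and the zigzag give two simple polyhedra whose vertices and bounded edges form a path with four vertices. Only the first has a facet containing all four. This is why we require bounded facets.

PROPOSITION 2.3. *For $n\le3$, every isomorphism between the graphs of two members of $\mathcal S_n$ induces an isomorphism of their face lattices.*

*Proof.* The case $n=2$ is trivial. For $n=3$ we show that the facets correspond to the induced cycles whose deletion leaves a connected graph.

The cycle of a facet $f$ is induced. Each other facet meeting $f$ shares exactly one edge with it, and its remaining vertices form a path. Consecutive paths meet. So the neighbors of $f$ stay connected when $f$ is deleted, and therefore so does the graph.

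Conversely, an induced nonseparating cycle divides the plane or sphere $\operatorname{bd}F$ into two regions. One of them contains no vertex and no edge, and is thus the relative interior of a facet. ∎

From now on $n\ge4$. We identify a vertex of a simple $n$-polytope with the set of its $n$ facets. Two vertices are adjacent when they share $n-1$ facets, and each edge at a vertex *leaves* exactly one facet of that vertex.

A *$k$-piece* is the graph $Y-y$ obtained by deleting a vertex $y$ from the graph of a simple $k$-polytope $Y$. It is connected. Its *terminals* are the $k$ neighbors of $y$, taken in some order. The next operation combines the usual truncation and connected sum.

LEMMA 2.4. *Let $\Phi$ be a face of codimension $k\ge2$ of a simple $n$-polytope $P$, and let $Y-y$ be a $k$-piece. Identify the facets of $Y$ at $y$, in any order, with the facets of $P$ containing $\Phi$. By cutting off points arbitrarily close to $\Phi$, one can obtain a simple polytope in which:*

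(i) *the vertices outside $\Phi$ are unchanged;*

(ii) *each vertex $v$ of $\Phi$ is replaced by a copy of $Y-y$, whose vertex $(v,a)$ lies on the facets corresponding to those of $Y$ at $a$, and on the $n-k$ facets at $v$ that do not contain $\Phi$.*

*Proof.* Write $Y=\{z\in\mathbb R^k_+: b_l\cdot z\le1\text{ for all } l\}$, with $y=0$. Let $c=(N,\dots,N)$ with $N$ large. The projective map $z\mapsto z/(c\cdot z-1)$ takes $Y\cap\{c\cdot z>1\}$, which contains all vertices except $y$, onto
$$Y'=\{\mu\in\mathbb R^k_+:(c-b_l)\cdot\mu\ge1\text{ for all } l\}.$$
The vectors $c-b_l$ are positive.

Let $\mu(x)$ be the vector of slacks of the $k$ facets containing $\Phi$. Add to $P$ the inequalities $(c-b_l)\cdot\mu(x)\ge\varepsilon$, with $\varepsilon$ small. The new vertices are close to $\Phi$, so by compactness the old facets through any one of them all contain some vertex $v$ of $\Phi$. The $n$ slacks at $v$ are affine coordinates. In them, the facets at $v$ and the new inequalities define $\varepsilon Y'\times\mathbb R_+^{n-k}$. The vertices of this set are close to $v$ and satisfy all other inequalities strictly. This gives (i) and (ii). ∎

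We call this *grafting* $Y$ at $\Phi$. The $k$ edges that left $\Phi$ at $v$ now start at the terminals of its copy, and they keep their names. Each edge of $\Phi$ becomes a perfect matching between two copies.

If $Y$ is a simplex, we *truncate* $\Phi$. Then $v$ becomes a clique with one vertex $v_f$ for each facet $f\supset\Phi$, and $v_f$ inherits the edge that leaves $f$.

## 3. ATTACHING POLYTOPAL GRAPHS

In this section $P$ is a simple $n$-polytope and $X$ is a set of its vertices. The vertices outside $X$ are called *free*.

DEFINITION 3.1. The pair $(P,X)$ is *accessible* if the free vertices induce a nonempty connected graph. A *refinement* is a finite sequence of grafts at faces that contain no vertex of $X$.

Let $e_1,\dots,e_j$ be distinct edges from $X$ to free vertices, with $0\le j\le k$. A set $W$ of free vertices is a $k$-piece *attached along* $e_1,\dots,e_j$ if:

(i) $W$ induces a $k$-piece;

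(ii) the edges between $X$ and $W$ are exactly $e_1,\dots,e_j$, and they end at the first $j$ terminals, in this order;

(iii) $(P,X\cup W)$ is accessible.

Refinements preserve accessibility and the graph induced by $X$. The edges $e_i$ may be far apart, and $W$ need not lie in a facet.

LEMMA 3.2. *Let $(P,X)$ be accessible, and let $e_1\ne e_2$ be edges from $X$ to free vertices. After a refinement, a path can be attached along $e_1,e_2$.*

*Proof.* Truncate all free vertices. Then truncate all edges that joined two of them; these edges are now pairwise disjoint. For each former free vertex $v$ and each edge $e$ at $v$, we obtain a clique $C(v,e)$. If $e$ leads to $X$, this clique is a single vertex. Otherwise it has $n-1$ vertices and is joined by a perfect matching to the clique at the other end of $e$. For $e\ne f$, exactly one edge joins $C(v,e)$ to $C(v,f)$. In a clique of size $n-1$, each vertex is an end of exactly one such edge.

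Choose a path $v_1,\dots,v_m$ of former free vertices from the end of $e_1$ to the end of $e_2$. Put $f_0=e_1$, $f_i=v_iv_{i+1}$, and $f_m=e_2$. Let $W$ start at $C(v_1,f_0)$. For each $i$, it passes from $C(v_i,f_{i-1})$ to $C(v_i,f_i)$ along the edge joining them, after one step inside the first clique if necessary. For $i<m$ it then follows the matching.

This path uses at most two vertices of $C(v_i,f_{i-1})$, one vertex of $C(v_i,f_i)$, and no other cliques. So it is induced, and its only edges to $X$ are $e_1,e_2$. The other $n-2$ cliques at $v_i$ are pairwise joined, and each unused vertex of the two cliques above has a neighbor in one of them. In each matching, at most two of the $n-1\ge3$ edges meet $W$. Hence the free vertices outside $W$ are connected. ∎

To thicken paths into pieces of higher dimension we use one particular polytope.

EXAMPLE 3.3. Let $Z_3$ be the polar of the cyclic 4-polytope with seven vertices. Its facets are $1,\dots,7$. By Gale's evenness condition, its vertices are the 14 unions of two disjoint pairs $\{i,i+1\}$, modulo 7. They are $z=1234$, $w=1245$, and the members of
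$$A=\{1237,1267,2367\},\qquad B=\{2345,2356,3456\},$$
$$C=\{1457,1567,4567\},\qquad D=\{1256,1347,3467\}.$$
The sets $A,B,C$ are triangles. The only other edges within $\{w\}\cup A\cup B\cup C$ are
$$w\text{–}2345,\quad w\text{–}1457,\quad 3456\text{–}4567,\quad 2356\text{–}2367,\quad 1567\text{–}1267. \tag{1}$$
We will also use the edges $w$–$1256$, $z$–$1347$, and $1347$–$3467$.

For $k\ge3$, let $I$ be a set of $k-2$ symbols, and write the slack of facet 1 as a sum of nonnegative variables indexed by $I$. This iterated wedge [11] is a simple $(k+1)$-polytope $Z_k$. A vertex on facet 1 keeps its name and lies on all the facets in $I$. Any other vertex $a$ becomes a clique $\{a^i:i\in I\}$, where $a^i$ lies on the facets in $I\setminus\{i\}$. An edge with exactly one end on facet 1 becomes a star, and an edge with neither end on it becomes a matching. In particular, $A$ and $C$ become cliques of size $k$, and $B$ becomes the product of a triangle and a clique of size $k-2$.

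LEMMA 3.4. *Let $(P,X)$ be accessible, let $1\le k\le n-1$, and let $e_1,\dots,e_j$, $j\le k$, be distinct edges from $X$ to free vertices. After a refinement, some $k$-piece can be attached along them.*

*Proof.* If $k=j=1$, truncate the free end of $e_1$ and take its new end.

Otherwise graft the cube $[0,1]^n$ at a free vertex, with $y=(1,\dots,1)$. The vertices having between 2 and $n-1$ ones induce a connected graph containing all terminals. If $k=1$ and $j=0$, the vertex $0$ is therefore the required piece.

For $k\ge2$, accessibility is kept when $0$ and the unit vectors $c_1,\dots,c_k$ are temporarily added to $X$. Let $g_i$ be the edge at $c_i$ in the $n$th coordinate direction. For $i=1,\dots,j$, attach a path along $g_i,e_i$ by Lemma 3.2, adding each path temporarily to $X$.

Now return to the original $X$. We have an induced tree with center $0$ and $k$ *arms*. We include in the $i$th arm a last edge, which is $e_i$ for $i\le j$ and $g_i$ for $i>j$. If $k=2$ the tree is a path and we are done, so let $k\ge3$.

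Truncate the center, and let $W$ consist of the $k$ new vertices on the arms. It induces $Y-y$ with $Y$ a simplex. We enlarge $W$ by treating the vertices of the arms one at a time, from the center outward.

At each moment, every terminal $u$ of $W$ is the start of what remains of an arm. Let $e$ be the first edge of this arm. The $k-1$ edges of $W$ at $u$ leave $k-1$ facets containing $e$, which we call *rails*. The other $n-k$ facets containing $e$ are *carriers*. Let $U$ be the set of free vertices that are neither in $W$ nor untreated vertices of the tree. We maintain two conditions.

(a) $U$ is connected. Every edge at a vertex of $W$ or at an untreated vertex leads to $U$, unless it belongs to $W$ or to an arm.

(b) If $e=uv$ with $v$ untreated, the next edge of the arm leaves a carrier at $v$.

Both hold initially, since $g_i$ leaves the facet $x_n=0$ of the cube and $k<n$.

Let $v$ be as in (b). Let $t$ be the carrier that the arm leaves at $v$, and let $p$ be the facet at $v$ that does not contain $e$. If another untreated vertex follows $v$, let $s$ be the facet that the arm leaves there.

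*Case 1: $s$ does not exist or is not a rail.* Truncate $v$, and put $w=v_p$, the new end of $e$. Then truncate $e=uw$. In $W$, replace $u$ by
$$\{u_f,\ w_f,\ v_f: f\text{ a rail}\}\cup\{v_t\}.$$
These vertices form three cliques of size $k-1$, consecutive ones joined by matchings, together with a new terminal $v_t$ adjacent to the whole third clique. The same graph arises from $Y$ by truncating, three times in succession, the terminal on the relevant edge at $y$. So $W$ is again a $k$-piece.

The rails are unchanged, which gives (b). For each carrier $f$, the vertex $u_f$ inherits an edge to $U$, and $w_f$ is adjacent to $u_f$. For each carrier $f\ne t$, the vertex $v_f$ also inherits an edge to $U$. This gives (a).

*Case 2: $s$ is a rail.* Let $\Delta$ be a simplex of dimension $n-k-1$, with a vertex $o$. Graft $Z_k\times\Delta$ at $v$, deleting $(z,o)$, with the identifications
$$2=s,\qquad 3=p,\qquad 4=t,\qquad I=\{\text{rails other than }s\}.$$
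The other carriers correspond to the facets of $\Delta$ at $o$. Write $a$ for $(a,o)$. The edge $e$ now ends at $w=1245$, and the arm continues from $1237$. By (1), the edges from $w$ to $B\cup C$ leave precisely the rails. Truncate $e=uw$, and in $W$ replace $u$ by
$$\{u_f,\ w_f:f\text{ a rail}\}\cup A\cup B\cup C.$$

To see that this is a $k$-piece, make the three truncations of $Y$ used in Case 1. The last creates a simplex facet with $k$ vertices: the terminal $\alpha$, a vertex $\gamma$ corresponding to $s$, and vertices $\beta_i$, $i\in I$. Truncate $\alpha$, then $\gamma$, and then the face with vertices $\beta_i$, which has codimension 3. They become $A$, $C$, and $B$, respectively, joined exactly as prescribed by (1).

At the new terminal $1237$, the edges of $W$ leave the facets in $I\cup\{3\}$. Thus $s$ has become a carrier, and (b) holds.

For (a), we check that every discarded vertex is connected to $U$. For carriers $f$, the vertices $u_f,w_f$ are so connected as in Case 1. The vertex $1256$ is adjacent to $w_t$. The vertex $1347$ inherits the edge that left $s$ at $v$, which leads to $U$, and it is adjacent to all $3467^i$. Finally, for each vertex $o'\ne o$ of $\Delta$, the connected graph $Z_k\times\{o'\}$ contains $(z,o')$, which inherits an edge from $v$ to $U$.

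When all vertices of the tree have been treated, (a) shows that $W$ is attached along $e_1,\dots,e_j$. ∎

The piece just found depends on $P$. We can now remove this dependence within any finite family.

THEOREM 3.5. *Let $1\le k\le n-1$ and $0\le j\le k$. Consider finitely many accessible pairs $(P_i,X_i)$, each with $j$ distinct edges from $X_i$ to free vertices. After refinements, one and the same $k$-piece can be attached along the given edges in all the pairs.*

*Proof.* There is only one 1-piece, so let $k\ge2$.

We first observe that a vertex $v$ of an attached $k$-piece $W$ can be replaced by any $k$-piece $Y'-y'$. Distinguish $k$ edges at $v$: its edges in $W$ and, if $v$ is a terminal, one further edge, which is its edge to $X$ if it has one. The remaining $n-k\ge1$ edges lead to free vertices outside $W$. Let $\Delta$ be an $(n-k)$-simplex with a vertex $o$. Graft $Y'\times\Delta$ at $v$, deleting $(y',o)$ and matching the distinguished edges with those of $Y'$ at $y'$. Keep $(Y'-y')\times\{o\}$ in $W$. Every other layer $Y'\times\{o'\}$ is connected and inherits one of the remaining edges. Hence we again have an attached piece. Its polytope arises by grafting $Y'$ at the vertex $v$ of $Y$.

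Suppose now that $Y-y$ has been attached in all pairs but the last. In the last pair, go through the vertices $v$ of $Y-y$ in any order. For each, use Lemma 3.4 to attach a $k$-piece $W_v$ whose terminals are indexed by the edges of $Y$ at $v$, and then add $W_v$ temporarily to $X_i$. Attach it to the appropriate terminal of each previously placed neighboring piece, and along the given edge if $v$ is one of the first $j$ terminals. This is possible because a terminal awaiting its attachment has only $k-1$ neighbors that are not free.

Finally, replace each $v$ by $W_v$ in the other pairs. Induction on the number of pairs completes the proof. ∎

## 4. p-SYSTEMS WITH A COMMON GRAPH

Theorem 3.5 copies a vertex of one polytope into the others, at the price of replacing it by a piece. This replacement multiplies other vertices of the first polytope, which must be copied in their turn. The following lemma makes that process terminate.

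LEMMA 4.1. *Let $M\ne M'$ be intersecting facets of a simple $n$-polytope $P$. By removing $M$ and points arbitrarily close to it, one can obtain a simple polytope with the following property.*

(∗) *A vertex that lies on a new facet, but not on $M'$, lies on at most $n-1$ new facets. Distinct such vertices lie on different sets of new facets.*

*Proof.* Let $\lambda,\lambda'$ be the slacks of $M,M'$, and let $\lambda_1,\dots,\lambda_m$ be those of the other facets meeting $M$. Choose $x_0\in\operatorname{aff}M$ slightly beyond a relative interior point of $M\cap M'$. After scaling, $\lambda_i(x_0)=1$ for all $i$, while $\lambda'(x_0)<0$. For a small $\delta>0$, put $h(r)=r-\delta r^2$ and
$$\psi_J=\frac1{h(|J|)}\sum_{i\in J}(1-\lambda_i)\quad(\emptyset\ne J\subset\{1,\dots,m\}),\qquad \psi=\max_J\psi_J .$$
We will add the inequalities $\lambda\ge\varepsilon\psi_J$. First consider
$$E=\{(x,\eta):x\in M,\ \eta\ge\psi_J(x)\text{ for all }J\}.$$

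Fix $x\in M$. Call $J$ *tight* if $\psi_J(x)=\psi(x)$, and let $L=\{i:\lambda_i(x)=0\}$. Since $\lambda'$ increases along the ray from $x_0$ through $x$, this ray exits $M$ at a point $\hat x$ where some $\lambda_i$ vanishes. So $\psi(\hat x)>1$. All $\psi_J$ vanish at $x_0$. Hence $\psi(x)>0$, and $x,\hat x$ have the same tight sets. If $L\neq\emptyset$, then $\hat x=x$.

The tight sets form a chain $J_1\subset\dots\subset J_k$, by the usual argument for submodular functions. Indeed, if two of them were incomparable, strict concavity of $h$ would give their union or their intersection a larger value. Also $L\subset J_1$. Otherwise, exchanging an element of $J_1$ for one of $L\setminus J_1$ would give a second tight set of the same size.

Tightness gives $\sum_{i\in J_k}\lambda_i(\hat x)<\delta m^2$. By compactness, for $\delta$ small enough independently of $x$, the facets of $M$ indexed by $J_k$ and those through $\hat x$ have a common point. Their slacks are therefore part of an affine coordinate system on $\operatorname{aff}M$. In particular, $|J_k|\le n-1$.

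We claim that the constraints of $E$ active at $(x,\psi(x))$ are linearly independent. If $L\ne\emptyset$, consider a linear relation among them. The coordinates in $J_k\setminus J_{k-1},\dots,J_2\setminus J_1$, followed by $\eta$, show successively that the coefficients of all tight constraints vanish. The remaining constraints are distinct coordinates. If $L=\emptyset$, the tight constraints are independent for the same reason. They all vanish at $(x_0,0)$, whereas $\lambda'$ does not. This proves the claim.

Now let $(x,\psi(x))$ be a vertex of $E$ with $x\notin M'$. Then $L\ne\emptyset$, since otherwise all its active constraints would also vanish at $(x_0,0)$. From $|L|+k=n$ we get $k\le n-1$ and
$$|J_1|\le|J_k|-(k-1)\le n-k=|L|.$$
So $L=J_1$, and the tight sets determine the vertex.

Finally, add $\lambda\ge\varepsilon\psi_J$ to $P$, and substitute $\lambda=\varepsilon\eta$. As $\varepsilon\to0$, the system tends to that of $E$, together with inequalities that are strict on $E$. On the new hyperplanes, $\eta$ remains bounded within $P$. By the independence just proved, for small $\varepsilon$ the vertices on these hyperplanes correspond to the vertices of $E$, with the same active constraints. The other vertices are those of $P$ outside $M$. This proves (∗). ∎

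A *configuration* is a simple $n$-polytope $P\subset\{x_n\ge0\}$ with a facet $O=P\cap\{x_n=0\}$, its *base*, and a set $X$ of *marked* vertices, subject to two conditions:

(i) no marked vertex lies on $O$ or is adjacent to a vertex of $O$;

(ii) $(P,X\cup V(O))$ is accessible, where $V(O)$ is the vertex set of $O$.

The word "free" now refers to this pair. A *family* is a finite set of configurations whose marked vertices induce one and the same graph $G$, under fixed identifications.

CONSTRUCTION 4.2. Start with accessible pairs $(P_1,X_1),\dots,(P_r,X_r)$ whose sets $X_i$ induce the same graph $H$. In each, truncate a vertex outside $X_i$ and take the new facet as the base. Choose coordinates so that its relative interior contains the unit ball of $\{x_n=0\}$. We use three operations.

*Detaching.* Suppose that $O$ has no marked vertex and that the unmarked vertices are connected. Truncate in succession the faces $f\cap O$, where $f$ runs through the other facets that meet $O$ at present. These facets become disjoint from $O$. Every other facet now meeting $O$ is new, and has no marked vertex.

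The result is a configuration. Indeed, each vertex of $O$ has a unique neighbor outside $O$, and this neighbor lies on a new facet. For an edge of $O$, the 2-face through it that is not contained in $O$ also lies on a new facet. It joins the two corresponding neighbors by a free path. So any unmarked path between free vertices can be diverted around $O$.

Detaching each $P_i$ gives the initial family.

*Completing a member $P$.* Take a spanning tree of its free vertices, and add one edge from the tree to $O$. Truncate all free vertices, and then all edges of the enlarged tree. Let $\mathcal T$ consist of $O$ and the facets so created. These facets contain all unmarked vertices and no marked ones, and their intersection graph is a tree.

Choose a leaf $M\ne O$ of $\mathcal T$, with neighbor $M'$, and apply Lemma 4.1. While $M$ is being treated, call a facet *new* if it is created by this lemma or by the grafts below. The *level* of a vertex is its number of new facets. A vertex is *pending* if it is unmarked, has positive level, and is not on $M'$.

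Take a pending vertex $v$ of least level $k$, and let $\Phi$ be the intersection of its new facets. Let $v_1,\dots,v_j$ be its marked neighbors. In each other member, choose edges from $v_1,\dots,v_j$ to free vertices. Attach a common $k$-piece $Y-y$ along these edges by Theorem 3.5, and mark it. In $P$, graft $Y$ at $\Phi$ so that the first $j$ terminals of the copy replacing $v$ are adjacent to $v_1,\dots,v_j$, and mark this copy. If $k=1$, simply mark $v$. If there are no other members, take a simplex for $Y$.

Repeat until no vertex is pending. Then delete $M$ from $\mathcal T$ and treat another leaf. When only $O$ remains, detach $P$. Claim 4.3 justifies these steps.

*Branching.* Just after a completion, $G$ is the graph of a polytope with the vertices of a facet deleted. It is therefore connected, and has a vertex $v$ of degree less than $n$. In each member, truncate a free neighbor of $v$. This gives $v$ a free neighbor $u$ whose other neighbors are all free.

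Let $Q$ be the product of a triangle and $[0,1]^{n-3}$, and let $q$ be a vertex of $Q$. Graft $Q\times[0,1]$ at $u$, deleting $(q,0)$, so that $(q,1)$ is adjacent to $v$. Mark the vertices of $Q\times\{1\}$. The other terminals lie in the connected graph $(Q-q)\times\{0\}$, so we again have a configuration.

Exactly one 2-face of $Q\times\{1\}$ at $(q,1)$ is a triangle. It lies on all but two of the $n-1$ facets containing the edge from $v$ to $(q,1)$. The identifications in the graft allow us to choose this exceptional pair at will. Replace each member by two descendants with different exceptional pairs. All descendants have the same marked graph.

For $m=1,2,\dots$, *round $m$* consists in completing each member in turn and then branching.

Every cut is made near a face other than $O$ whose vertices are all unmarked. We take the cuts so shallow that the unit ball stays in the relative interior of each base, and that the following holds.

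(∗∗) From the detaching of a member in round $m$ onward, its unmarked vertices and all points removed from it lie in $\{x_n<1/m\}$. The same is true for its descendants.

This is possible because just before that detaching all its unmarked vertices lie on $O$.

CLAIM 4.3. *Completing a member takes finitely many steps and produces a family.*

*Proof.* While a leaf $M$ is treated, we show inductively that (∗) persists and that vertices are marked in nondecreasing order of level.

Let $v,k,\Phi$ be as above. By (∗), $k\le n-1$, and every other vertex of $\Phi$ lies on $M'$ or has level greater than $k$. So $\Phi$ has no marked vertex. The edges $vv_1,\dots,vv_j$ are thus among the $k$ edges leaving $\Phi$ at $v$.

Each $v_i$ has degree less than $n$ in $G$. In every other member it therefore has an unmarked neighbor, which is free. Hence Theorem 3.5 applies, and those members remain configurations. In $P$, the only edges from the newly marked copy to previously marked vertices are the $j$ prescribed ones. So the marked graphs still agree.

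Consider a copy $(w,a)$ of a vertex $w$ of $\Phi$. It has the same level as $w$, and lies on $M'$ exactly when $w$ does. Its set of new facets determines both $a$ and the set of new facets of $w$. This set includes a facet created by the present graft, since $a\ne y$. Therefore (∗) persists.

The number of pending vertices of level $k$ drops by one, and only pending vertices of higher level are multiplied. Since levels are at most $n-1$, the treatment of $M$ ends.

The facets of $\mathcal T$ other than $M,M'$ are disjoint from $M$ and are unaffected. All unmarked vertices of positive level now lie on $M'$. Thus $\mathcal T\setminus\{M\}$ has the same properties as $\mathcal T$. In the end, the unmarked vertices are exactly those of $O$, and detaching is allowed. ∎

Let $G_\infty$ be the union of the marked graphs. A *branch* $\omega$ is a choice of an initial member and of one descendant at each branching. Let $P_\omega$ be the intersection of the polytopes along $\omega$. We send the base to infinity by putting
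$$\theta(x)=\frac{(x_1,\dots,x_{n-1},1)}{x_n},\qquad F_\omega=\theta\bigl(P_\omega\cap\{x_n>0\}\bigr).$$

CLAIM 4.4. *$F_\omega$ belongs to $\mathcal S_n$, has graph $G_\infty$, and is the epigraph of a finite convex function on $\mathbb R^{n-1}$.*

*Proof.* By (∗∗), the part of the polytope in $\{x_n\ge1/m\}$ does not change after round $m$. Hence $F_\omega\cap\{x_n\le m\}$ is a polytope or is empty, and $F_\omega$ is quasipolyhedral.

A marked vertex is never cut off, and it keeps its $n$ facets. Conversely, by (∗∗), every vertex of $P_\omega$ with $x_n>0$ is eventually marked. Adjacency of marked vertices depends only on their facets. So $F_\omega$ is $n$-dimensional and simple, with graph $G_\infty$.

Each facet other than the base is separated from $\{x_n=0\}$ at a later detaching, so its image under $\theta$ is bounded. Lemma 2.1 now gives $F_\omega\in\mathcal S_n$.

Finally, $P_\omega$ contains $(b,0)$ whenever $\|b\|\le1$. Hence all the corresponding vectors $(b,1)$ are recession directions of $F_\omega$. Since $F_\omega$ is closed and lies in $\{x_n>0\}$, it is the epigraph of a finite convex function. ∎

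CLAIM 4.5. *Among the branches starting from a given $P_i$, at most countably many give any one combinatorial type.*

*Proof.* Fix a vertex $v_0$ marked before the first branching, and order its facets. Let $\omega\ne\omega'$, and suppose that an isomorphism between the face lattices of $F_\omega$ and $F_{\omega'}$ fixes $v_0$ and each of its facets.

Just before the branches separate, they have the same polytope, with a connected marked graph. If the isomorphism fixes a vertex of this graph and its facets, then it fixes each neighbor in this graph and its facets. It therefore fixes the vertex $v$ used for branching, together with its facets. It must then preserve the exceptional pair, which is a contradiction.

Suppose now that several $F_\omega$ are equivalent to one set $F$, and choose an isomorphism for each. By the above, the images of $v_0$ with its ordered facets are all different. There are only countably many possible images. ∎

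Each $P_i$ starts $2^{\aleph_0}$ branches, so the three claims yield our main result.

THEOREM 4.6. *Let $n\ge4$, and let $P_1,\dots,P_r$ be simple $n$-polytopes. Let $X_i$ be a set of vertices of $P_i$ whose complement induces a nonempty connected graph. Suppose that the graphs induced by the $X_i$ are identified with one graph $H$. Then there is an infinite $n$-regular graph $G_\infty$, containing $H$ as an induced subgraph, with the following property. For each $i$ there are $2^{\aleph_0}$ minimal p-systems whose solution sets are pairwise combinatorially inequivalent, and each of these sets*

(i) *is $n$-dimensional and simple, and has bounded facets;*

(ii) *has graph $G_\infty$;*

(iii) *is the epigraph of a finite convex function on $\mathbb R^{n-1}$;*

(iv) *coincides, near the vertices of $H$, with a projective image of $P_i$ near $X_i$.*

The hypotheses hold, for instance, when $r=1$ and $X_1$ is one vertex of a simplex. Combining the theorem with Proposition 2.3, and projecting the facets of the epigraphs vertically, we obtain the following.

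COROLLARY 4.7. *The members of $\mathcal S_n$ are determined up to combinatorial equivalence by their graphs if, and only if, $n\le3$. For each $d\ge3$, there are $2^{\aleph_0}$ combinatorially inequivalent, locally finite, face-to-face tilings of $\mathbb R^d$ by convex polytopes, with $d+1$ tiles at each vertex, that have the same graph.*

There is also a consequence for finite systems. The *$R$-neighborhood* of a set of vertices is the subgraph induced by all vertices within graph distance $R$ of it.

COROLLARY 4.8. *Let $n\ge4$. For every $R$ there are simple $n$-polytopes $P,P'$, with sets of vertices $S,S'$, such that:*

(i) *$S$ is the vertex set of a hexagonal 2-face of $P$;*

(ii) *$S'$ is not the vertex set of a face of $P'$;*

(iii) *some isomorphism between their $R$-neighborhoods takes $S$ to $S'$.*

*The same holds with the hexagon replaced by a facet whose combinatorial type does not depend on $R$.*

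*Proof.* Let $P_1$ be the product of a hexagon and $[0,1]^{n-2}$, and let $X_1$ be the vertex set of a hexagonal face. Let $P_2=[0,1]^n$, and let $X_2$ consist of the six vertices of $[0,1]^3\times\{0\}$ having one or two ones. Both sets induce 6-cycles with connected complements. Carry out Construction 4.2, and choose a branch from each, with limits $F_1,F_2$.

A nonempty finite set of vertices is the vertex set of an $l$-face exactly when it lies on $n-l$ common facets and induces an $l$-regular graph. For a marked set, this property does not change along a branch or in its limit. So the 6-cycle is a face of $F_1$ but not of $F_2$.

The hexagon is an intersection of facets of $F_1$. Hence the vertex set of at least one of these facets is not that of a face of $F_2$. Fix such a facet, which is a polytope.

For either of these two finite sets, stop the construction when its $R$-neighborhood in $G_\infty$ has been marked. All the graphs involved are $n$-regular, so this is also its $R$-neighborhood in each of the two current polytopes. ∎

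REMARK 4.9. By the Blind–Mani theorem, the isomorphism in Corollary 4.8 never extends to the whole graphs of $P$ and $P'$. The construction moves the obstruction arbitrarily far away, and in the semiinfinite limit it disappears. For this reason the argument does not decide Kalai's conjecture that finite simplicial spheres are determined by their dual graphs (see [4]). It also gives no uniform bound on the number of vertices of a facet. We do not know whether such a bound restores reconstruction in $\mathcal S_n$ for $n\ge4$.
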